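\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Delay-Constrained Input-Queued Switch with General Traffic Patterns: The Worst-Case Gap to the Fluid Region Is $\Theta(1/\log D)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The timely-throughput capacity region of an input-queued switch has a simple description when all flows share one frame. We study general traffic patterns, in which every flow has its own offset, period and deadline, and packets arrive independently with known probabilities. Let $D$ be the shortest deadline. First, we show that a fluid linear program describes the capacity region within a factor $1-(4+o(1))/\ln D$, for every switch size, and that a causal policy attains this factor. The program has size polynomial in the number of flows, the deadlines and the hyperperiod. Second, we remove the hyperperiod from the running time of the policy, at an arbitrarily small additive cost in expected throughput. Third, we prove that the order $1/\log D$ is the best possible uniformly in the switch size. There is deterministic traffic with common deadline $D$, on a switch of size quasi-polynomial in $D$, that the fluid program delivers in full while every policy loses an $\Omega(1/\log D)$ fraction of it. Moreover, for every fixed $D\ge10$ it is NP-hard to distinguish zero loss from loss $\Omega(1/\log D)$. Hence no polynomial-time characterization has a better order of accuracy unless P${}={}$NP.
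\end{abstract}

\section{Introduction}
Without deadlines, the capacity of an input-queued switch depends only on the arrival rates: it suffices that no port is overloaded \cite{mckeown,dai}. Real-time traffic is different, because a packet that misses its deadline is worthless. The relevant metric is then \emph{timely throughput} \cite{hou}, and it depends on exactly when packets arrive and expire.

Deng, Wong, Chen, Han and Hou \cite{source} posed three problems for such a switch:
\begin{itemize}
\item describe the capacity region;
\item support a given rate vector in that region;
\item maximize a network utility over that region.
\end{itemize}
They solved the first two in polynomial time for \emph{frame-synchronized} traffic, where all packets arrive at the start of a frame and expire at its end. For the general traffic patterns of \cite{general}, their tool is a Markov decision process of exponential size. They left an efficient treatment of general patterns open.

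Existing results on this question are of three kinds. Some give sufficient conditions for zero loss when each deadline equals the period \cite{giles,tsn}. Some show that exact deadline scheduling on a crossbar is NP-hard \cite{eis,shen,jrs}. Others give approximations. When all arrivals are known, separable assignment \cite{fgms}, with one bin per slot, yields a factor $1-1/e$. Tsanikidis and Ghaderi \cite{tg1} guarantee half of the capacity region for any interference graph, even under unknown Markovian traffic. Near-optimal guarantees are available when a link carries many packets per slot \cite{singh,tg2}, or when the port capacities are augmented \cite{jrs}. None of these results approaches the full capacity region of an ordinary crossbar under general traffic.

\begin{table*}[t]
\centering
\caption{Summary of results. Here $D$ is the shortest deadline, $\epsilon=(4+o(1))/\ln D$, and $c>0$ is an absolute constant.}
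\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Approach & Traffic & Result & Complexity or switch size\\ \hline
Smoothing (Sec.~\ref{sec:region}) & General, independent arrivals & All three problems within $1-\epsilon$ & Polynomial in the hyperperiod\\ \hline
Lyapunov-based (Sec.~\ref{sec:policy}) & General, independent arrivals & Supports $(1-\epsilon)\mathcal F$ up to additive $\delta$ & Polynomial in input, $D_{\max}$, $1/\delta$\\ \hline
Port prices (Sec.~\ref{sec:converse}) & Deterministic, all deadlines $D$ & Fluid loss $0$, true loss $\ge c/\ln D$ & $N\le 2^{O(\log^6 D)}$\\ \hline
Port prices (Sec.~\ref{sec:converse}) & Deterministic, all deadlines $D$ & Loss $0$ versus loss $\ge c/\ln D$ & NP-hard for each fixed $D\ge10$\\ \hline
\end{tabular}
\end{table*}

In this paper we determine the order of the best accuracy that can be obtained efficiently, as a function of the shortest deadline $D$. We assume that arrivals are independent and that their probabilities are known. Let $\mathcal R$ be the capacity region, and let $\mathcal F$ be the \emph{fluid region}, the linear relaxation in which packets are divisible and arrivals are replaced by their means. The results are listed in Table~\ref{tab}.
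\begin{itemize}
\item In Sec.~\ref{sec:region} we prove that
\[
\Big(1-\frac{4+o(1)}{\ln D}\Big)\mathcal F\subseteq\mathcal R\subseteq\mathcal F .
\]
The factor does not depend on the switch size, the load, the periods or the longest deadline. The main step moves fluid service away from the ends of the packet windows by a random distance $d$, chosen with probability proportional to $1/d$. The resulting overload is bounded by a truncated Hilbert transform, and is therefore small. This solves all three problems within the stated factor (the third for nonnegative concave utilities), by programs of size polynomial in the number of flows, the deadlines and the hyperperiod.
\item In Sec.~\ref{sec:policy} we give a policy whose running time is polynomial even if the hyperperiod is exponentially long. It loses a further additive $\delta$ in expected throughput and runs in time polynomial in the input length, the longest deadline and $1/\delta$.
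\item In Sec.~\ref{sec:converse} we show that on large switches a gap of order $1/\log D$ is unavoidable for the fluid region and, unless P${}={}$NP, for every polynomial-time characterization. The hard traffic is deterministic, with at most one packet per virtual output queue per frame, and each packet is alive for one third of the frame.
\end{itemize}
Thus deadlines of length $e^{\Theta(1/\epsilon)}$ are necessary and sufficient for the fluid region to be $\epsilon$-accurate on every switch. Under frame-synchronized traffic, by contrast, it is exact. Our results concern the order of the gap, and we have not optimized the constants.

Several ingredients are borrowed. Assigning packets to blocks of slots and edge-coloring each block is standard \cite{source,jrs,rs}, as is letting each packet follow a linear program independently \cite{singh,tg2}. Sec.~\ref{sec:policy} uses the usual drift argument \cite{neely}. The converse starts from a timetabling reduction in the spirit of \cite{eis}. Its prices adapt the binary-tree mechanism for private counting \cite{dnpr,css}, compressed with polynomial set designs \cite{nw}. To our knowledge, the two main steps are new: the smoothing in Lemma~\ref{lem:smooth}, and the conversion of short windows into long ones in Lemma~\ref{lem:lift}.

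\emph{Notation.} We write $[n]=\{1,\dots,n\}$, $\Z_n$ for the integers modulo $n$, and $(x)_+=\max\{x,0\}$. Intervals of slots or colors contain only integers. The indicator of an event is $\ind{\cdot}$, and $\sgn0=0$. Vectors are bold, and $\bm 1$ is the all-one vector. Vector inequalities are entrywise, and $\|\cdot\|$ is the Euclidean norm.

\section{System Model and Problem Formulations}
\subsection{System Model}
\textbf{Input-Queued Switch.} The switch has $N$ inputs and $N$ outputs, which we call \emph{ports}. There is a virtual output queue (VOQ) for each input-output pair. Time is divided into slots $1,2,\dots$, and each port handles at most one packet per slot.

\textbf{Traffic Pattern.} We use the general traffic patterns of \cite{general}. There are $K$ flows. Flow $k$ belongs to one VOQ and has a period $T_k$, an offset $o_k\in[T_k]$, a deadline $D_k$ and an arrival probability $a_k\in(0,1]$. It has a \emph{potential packet} at each slot $r=o_k+fT_k$, $f=0,1,\dots$. This packet arrives at the start of slot $r$ with probability $a_k$, independently of all others. It can be delivered only in its \emph{window} $[r,r+D_k-1]$. We put
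\[
D=\min_k D_k,\qquad D_{\max}=\max_k D_k .
\]
Flows may share a VOQ, and $D_k$ may be smaller or larger than $T_k$. The model contains frame-synchronized traffic, Bernoulli traffic ($T_k=1$), and the periodic repetition of any finite packet trace.

\textbf{Scheduling Policy.} A policy selects the packets to send in each slot, possibly at random. It is \emph{causal} if it uses only the flow parameters and the arrivals so far.

\subsection{Problem Formulations}
The timely throughput of flow $k$ under policy $\pi$ is
\[
R_k^\pi=\liminf_{t\to\infty}\frac{\E[\text{flow-$k$ packets delivered by slot $t$}]}{t},
\]
where the expectation is over the arrivals and the random choices of $\pi$. The policy \emph{supports} $\bm R=(R_k)\ge\bm0$ if $R^\pi_k\ge R_k$ for all $k$. The \emph{capacity region} $\mathcal R$ consists of the vectors supported by causal policies. We wish to describe $\mathcal R$, to support its points, and to maximize $\sum_kU_k(R_k)$ over it. The utilities $U_k$ are continuous, nonnegative, nondecreasing and concave.

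Let $H>D_{\max}$ be a common multiple of the periods, called a \emph{hyperperiod}. Two potential packets of the same flow are in the same \emph{class} if their arrival slots agree modulo $H$. A class $p$ has an arrival probability $a_p$ and a window $\mathcal W_p$, which is an arc of $\Z_H$. Let $\mathcal P_k$ be the set of classes of flow $k$, and $\mathcal P(v)$ the set of classes that use port $v$.

\begin{definition}
A \emph{fluid schedule} is an array $\bm x=(x_{p,t})\ge\bm0$, with $t\in\Z_H$ and $x_{p,t}=0$ for $t\notin\mathcal W_p$, such that
\begin{subequations}\label{eq:fluid}
\begin{align}
m_p(\bm x)\triangleq\sum_{t}x_{p,t}&\le a_p,&&\forall p,\\
\sum_{p\in\mathcal P(v)}x_{p,t}&\le1,&&\forall v,t.
\end{align}
\end{subequations}
The \emph{fluid region} $\mathcal F$ is the set of $\bm R\ge\bm0$ for which some fluid schedule satisfies $R_k\le\frac1H\sum_{p\in\mathcal P_k}m_p(\bm x)$ for all $k$.
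\end{definition}

The region $\mathcal F$ does not depend on the choice of $H$. A schedule for $H$ can be repeated to give one for a multiple of $H$. Conversely, a schedule for a multiple of $H$ can be averaged over its translates by multiples of $H$.

\section{An Approximate Capacity Region Characterization}\label{sec:region}
Throughout this section and the next, $B$ is an integer with $4\le B<D/4$ and
\begin{equation}\label{eq:eps}
\epsilon\triangleq\frac{4}{\ln(D/(4B))}+\frac{2}{\sqrt B}<1 .
\end{equation}
For large $D$, the choice $B=\lceil\ln^4D\rceil$ gives $\epsilon=(4+o(1))/\ln D$. We take $H$ to be a multiple of $B$. We begin with two classical results.

\begin{lemma}[\cite{konig,cole}]\label{lem:konig}
The edges of a bipartite multigraph of maximum degree at most $B$ can be partitioned into $B$ matchings in polynomial time.
\end{lemma}

\begin{lemma}[\cite{jackson,gronwall}]\label{lem:sine}
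For $n\ge1$ and $0<\vartheta<\pi$,
\[
0<\sum_{d=1}^n\frac{\sin d\vartheta}{d}\le\int_0^\pi\frac{\sin u}{u}\,du<2 .
\]
Consequently $|\sum_{d=n_1}^{n_2}(\sin d\vartheta)/d|\le2$ for all real $\vartheta$ and all $1\le n_1\le n_2$.
\end{lemma}

A \emph{block} is a set of $B$ consecutive slots. Given disjoint blocks and a set of potential packets, a \emph{plan} is an array $\bm y=(y_{p,\beta})\ge\bm0$ that vanishes unless block $\beta$ lies in the window of $p$, and that satisfies
\begin{equation}\label{eq:plan}
\sum_\beta y_{p,\beta}\le a_p\ \ \forall p,\qquad
\sum_{p\text{ uses }v}y_{p,\beta}\le B\ \ \forall v,\beta .
\end{equation}
Algorithm~\ref{alg:block} executes a plan. It is causal, since every packet assigned to a block has arrived by the first slot of that block.

\begin{algorithm}[t]
\caption{The Block Policy}\label{alg:block}
\begin{algorithmic}[1]
\REQUIRE A plan $\bm y$
\STATE When packet $p$ arrives, assign it to block $\beta$ with probability $y_{p,\beta}/a_p$, and discard it with the remaining probability
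\FOR{each block, at its first slot}
\STATE Each port marks a uniformly random set of $B$ of its assigned packets, or all of them if there are fewer
\STATE Partition the packets marked by both of their ports into $B$ matchings (Lemma~\ref{lem:konig}) and send one per slot
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:block} delivers each potential packet $p$ with probability at least $(1-2/\sqrt B)\sum_\beta y_{p,\beta}$.
\end{lemma}
\begin{IEEEproof}
Packet $p$ arrives and is assigned to $\beta$ with probability $y_{p,\beta}$. Condition on this event. Let $X$ count the other packets assigned to $\beta$ at one port of $p$. It is a sum of independent Bernoulli variables, so its mean and variance are at most $B$. Hence $\E(X-\E X)_+=\frac12\E|X-\E X|\le\sqrt B/2$. The port fails to mark $p$ with probability
\[
\E\frac{(X+1-B)_+}{X+1}\le\frac{1+\sqrt B/2}{B}\le\frac1{\sqrt B}.
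\]
A union bound over the two ports finishes the proof.
\end{IEEEproof}

Summing a fluid schedule over blocks need not give a plan. All the service of a packet may lie at one end of its window, in a block that the window covers only partly. Shifting such service inward by a fixed distance does not help, because service moving forward can collide with service moving backward and double the load. The next lemma avoids this by spreading the shifts over all scales between $B$ and $D$.

\begin{lemma}\label{lem:smooth}
For every fluid schedule $\bm x$ there is a fluid schedule $\bm x'$ such that, for every class $p$,
\begin{itemize}
\item[(i)] $x'_{p,t}>0$ only if $[t-B+1,t+B-1]\subseteq\mathcal W_p$;
\item[(ii)] $m_p(\bm x')\ge\big(1-\frac{4}{\ln(D/(4B))}\big)m_p(\bm x)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Write $m_p=m_p(\bm x)$, and $m(\mathcal S)=\sum_{p\in\mathcal S}m_p$ for a set $\mathcal S$ of classes. Put $M=\lfloor D/2\rfloor-B+1$ and
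\[
Z=\sum_{d=B}^M\frac1d\ge\ln\frac{M+1}{B}\ge\ln\frac{D}{4B}>4 .
\]
The numbers $\kappa_d=1/(dZ)$, $B\le d\le M$, sum to one.

\emph{Step 1: shifting.} Write $x_{p,t}=x^+_{p,t}+x^-_{p,t}$, where $x^+$ is the part on the first $\lceil|\mathcal W_p|/2\rceil$ slots of the window and $x^-$ is the rest. A slot in the first part has at least $\lfloor D/2\rfloor$ slots of the window after it. A slot in the second part has at least that many before it. Define
\[
\tilde x_{p,t}=\sum_{d=B}^M\kappa_d\big(x^+_{p,t-d}+x^-_{p,t+d}\big).
\]
By the choice of $M$, the array $\tilde{\bm x}$ has property (i). Also $\sum_t\tilde x_{p,t}=m_p$. However, $\tilde{\bm x}$ may overload ports.

\emph{Step 2: bounding the overload.} Fix a port $v$ and any set $\mathcal S\subseteq\mathcal P(v)$. Let $g_{\mathcal S}(t)=\sum_{p\in\mathcal S}\tilde x_{p,t}$. We claim that
\begin{equation}\label{eq:over}
\sum_t\big(g_{\mathcal S}(t)-1\big)_+\le\frac2Z\,m(\mathcal S).
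\end{equation}
Put
\[
\varphi(t)=\sum_{p\in\mathcal S}(x^+_{p,t}+x^-_{p,t}),\quad
\psi(t)=\sum_{p\in\mathcal S}(x^+_{p,t}-x^-_{p,t}).
\]
Then $|\psi|\le\varphi\le1$, so $\|\psi\|^2\le m(\mathcal S)$. Moreover,
\begin{align*}
g_{\mathcal S}(t)&=\sum_d\kappa_d\frac{\varphi(t-d)+\varphi(t+d)}2+e(t)\le1+e(t),\\
e(t)&\triangleq\sum_d\kappa_d\frac{\psi(t-d)-\psi(t+d)}2 .
\end{align*}
The map $\psi\mapsto e$ is a convolution on $\Z_H$. At frequency $\vartheta$ its Fourier multiplier has modulus $|\sum_d\kappa_d\sin d\vartheta|$, which is at most $2/Z$ by Lemma~\ref{lem:sine}. Parseval's identity gives $\|e\|\le(2/Z)\sqrt{m(\mathcal S)}$.

Since $\sum_tg_{\mathcal S}(t)=m(\mathcal S)$, at most $m(\mathcal S)$ slots have $g_{\mathcal S}(t)>1$. Summing $e$ over these slots and applying the Cauchy--Schwarz inequality proves \eqref{eq:over}.

\emph{Step 3: trimming.} Fix $v$ and form a flow network. The source is joined to each $p\in\mathcal P(v)$ with capacity $(1-2/Z)m_p$. Class $p$ is joined to slot $t$ with capacity $\tilde x_{p,t}$. Each slot is joined to the sink with capacity $1$. A cut whose source side contains exactly the classes $\mathcal S$ has capacity at least
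\[
(1-2/Z)\,m(\mathcal P(v)\setminus\mathcal S)+\sum_t\min\{1,g_{\mathcal S}(t)\}.
\]
By \eqref{eq:over}, this is at least $(1-2/Z)m(\mathcal P(v))$. The max-flow min-cut theorem therefore gives numbers $0\le x^v_{p,t}\le\tilde x_{p,t}$ with
\[
\sum_{p\in\mathcal P(v)}x^v_{p,t}\le1,\qquad\sum_tx^v_{p,t}=(1-2/Z)m_p .
\]
For a class $p$ with ports $v$ and $w$, let $x'_{p,t}=\min\{x^v_{p,t},x^w_{p,t}\}$. This is a fluid schedule with property (i). Property (ii) follows by summing $x'_{p,t}\ge x^v_{p,t}+x^w_{p,t}-\tilde x_{p,t}$ over $t$.
\end{IEEEproof}

Now cut time into the blocks $[fB+1,(f+1)B]$. A plan with period $H$ is a solution of \eqref{eq:plan} in which $p$ ranges over the classes and $\beta$ over the blocks of $\Z_H$. Let $\mathcal I$ be the set of $\bm R\ge\bm0$ for which some such plan satisfies
\begin{equation}\label{eq:inner}
R_k\le\frac{1-2/\sqrt B}{H}\sum_{p\in\mathcal P_k}\sum_\beta y_{p,\beta},\quad\forall k .
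\end{equation}
Both $\mathcal I$ and $\mathcal F$ are given by linear programs (LPs) of size polynomial in $K$ and $H$.

\begin{theorem}\label{thm:region}
For every switch and every general traffic pattern, with $B$ and $\epsilon$ as in \eqref{eq:eps},
\[
(1-\epsilon)\mathcal F\subseteq\mathcal I\subseteq\mathcal R\subseteq\mathcal F .
\]
Algorithm~\ref{alg:block} supports every point of $\mathcal I$. The outer bound $\mathcal F$ also applies to policies that know all arrivals in advance.
\end{theorem}
\begin{IEEEproof}
Let $\bm x$ witness $\bm R\in\mathcal F$. Take $\bm x'$ from Lemma~\ref{lem:smooth} and put $y_{p,\beta}=\sum_{t\in\beta}x'_{p,t}$. By property (i) this is a plan. By property (ii) it satisfies \eqref{eq:inner} for $(1-\epsilon)\bm R$. This proves the first inclusion. The second, and the claim about Algorithm~\ref{alg:block}, follow from Lemma~\ref{lem:round}.

For the third, take any policy $\pi$, causal or not. Let $n\,x^{(n)}_{p,t}$ be the expected number of class-$p$ packets that it delivers in those of the first $nH$ slots that are congruent to $t$. Then $\bm x^{(n)}$ satisfies \eqref{eq:fluid}. Any limit point of $(\bm x^{(n)})$ witnesses $(R_k^\pi)\in\mathcal F$.
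\end{IEEEproof}

\begin{corollary}
Maximize $\sum_kU_k(R_k)$ subject to \eqref{eq:plan} and \eqref{eq:inner}, and run Algorithm~\ref{alg:block} with the resulting plan. The utility obtained is at least $1-\epsilon$ times that of any policy.
\end{corollary}
\begin{IEEEproof}
If a policy attains $\bm R$, then $(1-\epsilon)\bm R\in\mathcal I$. Concavity and $U_k(0)\ge0$ give $U_k((1-\epsilon)R_k)\ge(1-\epsilon)U_k(R_k)$.
\end{IEEEproof}

\subsection{Comparison with the Frame-Synchronized Result}
For frame-synchronized traffic with frame length $T$, the region $\mathcal F$ is the set of doubly substochastic matrices with entries at most $1/T$. So \cite[Theorem 2]{source} says that $\mathcal R=\mathcal F$ in that case. There each window is a single block, and no smoothing is needed. The bound \eqref{eq:eps} is a worst-case bound and is informative only for very large $D$. The inclusions $\mathcal I\subseteq\mathcal R\subseteq\mathcal F$ hold for any $B\ge4$, so the two LPs can always be compared on a given instance.

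\subsection{The Effect of a Grace Period}
Suppose that packets may be up to $2B$ slots late. We can then move all the fluid service of each block to the next block. By Lemma~\ref{lem:round}, this supports $(1-2/\sqrt B)\mathcal F$, where $\mathcal F$ refers to the original deadlines. The logarithmic term in \eqref{eq:eps} is thus entirely due to the deadlines being hard.

\section{A Polynomial-Time Scheduling Policy}\label{sec:policy}
With many unrelated periods, $H$ can be exponentially large. We now avoid solving an LP of that size by planning over short epochs. The flow weights come from a virtual-queue recursion run on randomly sampled epochs.

Fix $\delta\in(0,1)$ and put $L=\lceil2D_{\max}/\delta\rceil$. For $\phi\ge0$, \emph{epoch} $\phi$ is the interval $[\phi+1,\phi+L]$. Cut it into blocks from its start, leaving fewer than $B$ slots unused. Consider plans for the potential packets whose windows lie inside the epoch. The \emph{yield} of such a plan is the vector $\bm Y\in[0,1]^K$ with
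\[
Y_k=\frac{1-2/\sqrt B}{L}\sum_{p\text{ of flow }k}\ \sum_\beta y_{p,\beta}.
\]
For weights $\bm Q\ge\bm0$, a fixed polynomial-time LP solver finds a vertex plan that maximizes $\langle\bm Q,\bm Y\rangle$. Call its yield $\bm Y(\bm Q,\phi)$. It depends on $\phi$ only modulo $H$.

\begin{algorithm}[t]
\caption{The Epoch Policy}\label{alg:epoch}
\begin{algorithmic}[1]
\REQUIRE A rate vector $\bm R$ and an accuracy $\delta$
\STATE Set $n=\lceil4K/\delta^2\rceil$, $\bm R'=(1-\delta/2)\bm R$ and $\bm Q(0)=\bm0$
\FOR{$i=0,\dots,n-1$}
\STATE Draw $\phi_i$ uniformly from $[0,H-1]$
\STATE Set $\bm Q(i+1)=\big(\bm Q(i)+\bm R'-\bm Y(\bm Q(i),\phi_i)\big)_+$
\ENDFOR
\STATE Draw $\phi^*$ uniformly from $[0,L-1]$
\FOR{$f=0,1,\dots$}
\STATE Draw $i$ uniformly from $[0,n-1]$
\STATE In epoch $\phi^*+fL$, run Algorithm~\ref{alg:block} with the plan found for the weights $\bm Q(i)$
\ENDFOR
\end{algorithmic}
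\end{algorithm}

\begin{theorem}\label{thm:policy}
Let $B$ and $\epsilon$ be as in \eqref{eq:eps}, and let $\bm R\in(1-\epsilon)\mathcal F$. Under Algorithm~\ref{alg:epoch}, every flow $k$ has timely throughput at least $R_k-\delta$, where the expectation includes the preprocessing. For rational data, the preprocessing time and the time per epoch are polynomial in the input length, $D_{\max}$ and $1/\delta$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:smooth} gives a fluid schedule $\bm x'$ with property (i) and
\[
R_k\le\frac{1-2/\sqrt B}{H}\sum_{p\in\mathcal P_k}m_p(\bm x'),\quad\forall k.
\]
Restrict $\bm x'$ to the packets whose windows lie in epoch $\phi$, and sum it over the blocks of that epoch. By property (i) the result is a plan, and no service falls in the unused slots. Call its yield $\bm Y^*(\phi)$. If $\phi$ is uniform modulo $H$, the epoch contains on average $(L-D_k+1)/H$ windows of each class of flow $k$. Since $L-D_k+1\ge(1-\delta/2)L$, we obtain $\E\bm Y^*(\phi)\ge\bm R'$.

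Write $\bm Y(i)=\bm Y(\bm Q(i),\phi_i)$. The draw $\phi_i$ is independent of $\bm Q(i)$, so the optimality of the plan gives
\[
\E\langle\bm Q(i),\bm R'-\bm Y(i)\rangle\le\E\langle\bm Q(i),\bm R'-\bm Y^*(\phi_i)\rangle\le0 .
\]
Hence $\E\|\bm Q(i+1)\|^2\le\E\|\bm Q(i)\|^2+K$, and so $\E Q_k(n)\le\sqrt{nK}$. Also $\bm Q(n)\ge n\bm R'-\sum_i\bm Y(i)$. As $R_k\le1$, it follows that
\begin{equation}\label{eq:yield}
\frac1n\sum_{i=0}^{n-1}\E Y_k(i)\ge R'_k-\sqrt{K/n}\ge R_k-\delta .
\end{equation}
If $f$ is uniform on any $H$ consecutive integers, then $\phi^*+fL$ is uniform modulo $H$ and independent of the preprocessing. The average expected yield of flow $k$ over these epochs is therefore the left side of \eqref{eq:yield}. Lemma~\ref{lem:round} turns this into the throughput bound.

Each LP has size polynomial in $K$ and $L$. The bit length of its vertices is polynomial and does not depend on $\bm Q$. The number $H$ is used only for sampling, and it can be chosen with polynomially many bits.
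\end{IEEEproof}

\section{A Matching Converse}\label{sec:converse}
We now show that the order $1/\log D$ cannot be improved, even for traffic that is close to the model of \cite{source}.

\begin{definition}
An instance is \emph{$D$-framed} if
\begin{itemize}
\item every flow has $a_k=1$, $D_k=D$ and $T_k=T\triangleq3D$;
\item every window lies within a frame $[fT+1,(f+1)T]$;
\item each VOQ has at most one flow, and each port has exactly $T$ flows.
\end{itemize}
Its \emph{loss} is the minimum, over all schedules of one frame, of the fraction of its $NT$ packets that are not delivered. It is \emph{fluid-lossless} if $\bm1/T\in\mathcal F$.
\end{definition}

Frames do not interact, so the largest total timely throughput of a $D$-framed instance is $N(1-\text{loss})$.

We start from a scheduling problem on ten slots and stretch each window to length $D$. A stretched packet can avoid its original deadline by using a later slot. We arrange prices on the ports so that doing so costs about one unit, while only an idle port can pay such costs back. If all prices are $O(\log D)$, then one packet is lost for every $O(\log D)$ packets that avoid their original deadlines. The construction uses two objects, a seed and a comparator.

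\subsection{Seeds and Comparators}
\begin{definition}
A \emph{seed} is a simple bipartite graph $(\mathcal V,\mathcal E)$ of maximum degree at most $10$ in which each left vertex $u$ has an interval $[r_u,d_u]\subseteq[10]$. A \emph{coloring} gives each edge a color from the interval of its left endpoint, so that adjacent edges get different colors. A \emph{fractional coloring} gives each edge a probability distribution on that interval, so that each color has total weight at most $1$ at each vertex. The \emph{defect} is the least number of edges whose deletion leaves a colorable seed.
\end{definition}

\begin{lemma}\label{lem:seed}
Take a CNF formula in which each clause has two or three distinct variables, and each variable occurs in one to five clauses. One can construct in polynomial time a seed that has a fractional coloring and the following properties. If the formula is satisfiable, the seed has a coloring. If every assignment violates at least a fraction $\zeta$ of the clauses, the defect is at least $\zeta|\mathcal V|/1500$.
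\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

A comparator is a family of bounded sequences that contains, for every position $m$, many pairs whose difference changes sign at $m$.

\begin{definition}
Let $n\ge1$, $\theta\in(0,1]$, $\Lambda\ge1$ and $\eta\in[0,1]$. An \emph{$(n,\theta,\Lambda,\eta)$-comparator} consists of a finite nonempty set $\Omega$ and
\begin{itemize}
\item for each $j\in[0,n+1]$, a real function $h_j$ on $\Omega$ with $|h_j|\le\Lambda$, and a set $\mathcal X_j\subseteq\Omega$ with $|\mathcal X_j|\le\eta\theta|\Omega|$;
\item for each $m\in[n]$, a set $\Omega_m\subseteq\Omega$ with $|\Omega_m|\ge\theta|\Omega|$, and an injection $\sigma_m:\Omega_m\to\Omega$.
\end{itemize}
For all $j$, $m$ and $\omega\in\Omega_m$, the difference $\Delta=h_j(\sigma_m\omega)-h_j(\omega)$ must satisfy
\begin{equation}\label{eq:comp}
\begin{cases}
|\Delta|\le\eta,&\text{if }j=m;\\
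\sgn(j-m)\,\Delta\ge\ind{\omega\notin\mathcal X_j},&\text{if }j\ne m.
\end{cases}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:comp}
(i) Fix $\eta\in(0,1]$ and let $\ell=\lceil\log_2(n+2)\rceil$. There is an $(n,\frac18,1+20\ell/\sqrt\eta,\eta)$-comparator with $|\Omega|\le2^{O(\ell^6)}$.

(ii) Let $q\ge2$ be an integer and $\ell=\lceil\log_q(n+2)\rceil$. There is an $(n,2^{-\ell},q2^\ell,0)$-comparator with $|\Omega|=2^{q\ell}$.
\end{lemma}
\begin{IEEEproof}
(i) \emph{Step 1: writing the sign as an inner product.} Choose a prime $q$ with $2\ell^2/\eta\le q\le4\ell^2/\eta$. We use vectors whose $\nu=\ell q^2$ coordinates are indexed by $[\ell]\times\mathbb F_q\times\mathbb F_q$. For a bit string $s=s_1\cdots s_i$ with $i\in[\ell]$, let $\bm e(s)$ be the indicator vector of
\[
\{(i,\,x,\,s_1+s_2x+\dots+s_ix^{i-1}):x\in\mathbb F_q\}.
\]
Then $\|\bm e(s)\|^2=q$. Strings of different lengths give disjoint supports. Distinct strings of equal length give inner product at most $\ell$, because their polynomials are distinct and have degree less than $\ell$.

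Write each $j\in[0,n+1]$ in binary as $j_1\cdots j_\ell$, most significant bit first. Let $\bar m_i=1-m_i$, and define
\begin{align*}
\bm b_j&=\frac2q\sum_{i=1}^\ell\bm e(j_1\cdots j_i),\\
\bm z_m&=\sum_{i=1}^\ell(1-2m_i)\,\bm e(m_1\cdots m_{i-1}\bar m_i).
\end{align*}
The two strings of length $i$ are equal exactly when $i$ is the first position at which $j$ and $m$ differ. In that case $1-2m_i=\sgn(j-m)$. Therefore
\begin{equation}\label{eq:inner-product}
|\langle\bm b_j,\bm z_m\rangle-2\sgn(j-m)|\le2\ell^2/q\le\eta .
\end{equation}
Also $\|\bm b_j\|^2=4\ell/q$, and $\bm z_m$ has exactly $\ell q$ nonzero entries, each equal to $\pm1$.

\emph{Step 2: a nearly translation-invariant multiset.} Let $A=\lceil\sqrt{3\ell q}\rceil$, so that $3\ell q\le A^2\le12\ell q$. Let $\chi(x)=(A-|x|)_+$ for $x\in\Z$, and let $\mu(\bm g)=\prod_i\chi(g_i)^2$ for $\bm g\in\Z^\nu$. Define
\begin{align*}
\Omega&=\{(\bm g,l)\in\Z^\nu\times\Z:1\le l\le\mu(\bm g)\},\\
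\Omega_m&=\{(\bm g,l)\in\Omega:l\le\mu(\bm g+\bm z_m)\},
\end{align*}
and $\sigma_m(\bm g,l)=(\bm g+\bm z_m,l)$. We have
\[
\sum_x\chi(x)^2=\frac{2A^3+A}3,\quad\sum_x(\chi(x+1)-\chi(x))^2=2A.
\]
So $|\Omega|\le A^{3\nu}\le2^{O(\ell^6)}$, and $\sum_x\chi(x)\chi(x\pm1)=\sum_x\chi(x)^2-A$. Multiplying over the coordinates gives
\[
\sum_{\bm g}\sqrt{\mu(\bm g)\mu(\bm g+\bm z_m)}=\Big(1-\frac3{2A^2+1}\Big)^{\ell q}|\Omega|\ge\frac{|\Omega|}2 .
\]
Write each product under the square root as a minimum times a maximum. The minima sum to $|\Omega_m|$ and the maxima to at most $2|\Omega|$. The Cauchy--Schwarz inequality now gives $|\Omega_m|\ge|\Omega|/8$.

\emph{Step 3: clipping.} Let $\Lambda=1+20\ell/\sqrt\eta$. Define
\begin{align*}
h_j(\bm g,l)&=\max\{-\Lambda,\min\{\Lambda,\langle\bm b_j,\bm g\rangle\}\},\\
\mathcal X_j&=\{(\bm g,l)\in\Omega:|\langle\bm b_j,\bm g\rangle|>\Lambda-1\}.
\end{align*}
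For a uniform element of $\Omega$, the coordinates of $\bm g$ are independent, centered and bounded by $A$. Thus $\E\langle\bm b_j,\bm g\rangle^2\le A^2\|\bm b_j\|^2\le48\ell^2$. Chebyshev's inequality gives $|\mathcal X_j|/|\Omega|\le48\eta/400\le\eta/8$.

By \eqref{eq:inner-product}, the unclipped difference has modulus at most $\eta$ if $j=m$. If $j\ne m$, it has the sign of $j-m$ and modulus at least $1$. Clipping is nondecreasing and $1$-Lipschitz. For $(\bm g,l)\notin\mathcal X_j$, it is also the identity within distance $1$ of $\langle\bm b_j,\bm g\rangle$. This proves \eqref{eq:comp}.

(ii) Write $j=\sum_{i=1}^\ell j_iq^{i-1}$ in base $q$. Let $\Omega$ be the set of $0/1$ arrays $(\omega_{i,x})$ with $i\in[\ell]$ and $x\in[0,q-1]$. Put $\mathcal X_j=\emptyset$ and
\[
h_j(\omega)=\sum_{i=1}^\ell2^{i-1}\sum_{x=0}^{q-1}\sgn(j_i-x)\,\omega_{i,x}.
\]
Let $\Omega_m$ consist of the arrays with $\omega_{i,m_i}=0$ for all $i$, and let $\sigma_m$ set these $\ell$ entries to $1$. Then $\Delta=\sum_i2^{i-1}\sgn(j_i-m_i)$. This is $0$ if $j=m$. Otherwise its highest nonzero term exceeds all lower terms together by at least $1$ in modulus, which gives \eqref{eq:comp}.
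\end{IEEEproof}

\subsection{From Short Windows to Long Windows}
\begin{lemma}\label{lem:lift}
Let $D\ge10$ and $n=\lfloor D/10\rfloor$. From a seed and an $(n,\theta,\Lambda,\eta)$-comparator one can construct, in time polynomial in $N$, a $D$-framed instance with $N=3D|\mathcal V||\Omega|$ such that:
\begin{itemize}
\item[(a)] if the seed has a fractional coloring, the instance is fluid-lossless;
\item[(b)] if the seed has a coloring, the loss is $0$;
\item[(c)] if the defect is at least $\gamma|\mathcal V|$ and $\eta\le\gamma/260$, the loss is at least $\gamma\theta/(600\Lambda)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
\emph{Construction.} We describe the frame $[1,T]$. For $m\in[n]$, \emph{segment} $m$ consists of the slots $s=D+10(m-1)+\tau$ with $\tau\in[10]$. For such a slot put $j(s)=m$ and $\tau(s)=\tau$. Slots before the first segment have $j(s)=0$, slots after the last have $j(s)=n+1$, and both kinds have $\tau(s)=0$. All segments lie in $[D+1,2D]$.

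A \emph{node} is an element of $\mathcal V\times\Omega\times\Z_T$. Each node owns one input and one output. A packet from node $\alpha$ to node $\alpha'$ uses the input of $\alpha$ and the output of $\alpha'$.

For each $m\in[n]$, $\omega\in\Omega_m$ and $\xi\in\Z_T$, we place a \emph{copy} $(m,\omega,\xi)$ of the seed. Its left vertices $u$ are placed at the nodes $\hat u=(u,\sigma_m\omega,\xi+m)$, and its right vertices $w$ at the nodes $\hat w=(w,\omega,\xi)$. Copies with the same $m$ use disjoint nodes. Each edge $uw$ of the copy gives two packets:
\begin{itemize}
\item a \emph{forward} packet from $\hat u$ to $\hat w$, whose window begins at position $r_u$ of segment $m$;
\item a \emph{backward} packet from $\hat w$ to $\hat u$, whose window ends at position $d_u$ of segment $m$.
\end{itemize}
Both windows have length $D$, lie in the frame, and contain the positions $[r_u,d_u]$ of segment $m$.

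So far node $(v,\omega,\xi)$ sends and receives the same number of packets. This number $\rho=\rho(v,\omega)$ does not depend on $\xi$ and is at most $10n\le D$. For each $(v,\omega)$, form a list of $T-\rho$ windows: $D$ equal to $[1,D]$, $D-\rho$ equal to $[D+1,2D]$, and $D$ equal to $[2D+1,3D]$. For the $i$th window and each $\xi$, add a \emph{filler} packet with that window from $(v,\omega,\xi)$ to $(v,\omega,\xi+i)$.

Every port now has $T$ packets. The endpoints of a packet determine its type. They also determine its edge and copy (as $n<T$), or its index $i$ if it is a filler. So each VOQ has at most one packet per frame, and the instance is $D$-framed.

\emph{Proof of (a) and (b).} In each copy, serve both packets of an edge at position $\tau$ of the segment, in an amount equal to the weight of color $\tau$ on that edge. In every slot, the input and the output of a node then have the same load. This load is at most $1$ and does not depend on $\xi$. The spare capacities in the three thirds of the frame total $D$, $D-\rho$ and $D$.

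Divide the spare capacity of each third among the filler indices with that window, one unit per index, in the same way for all $\xi$. Each input and each output has exactly one filler of each index, so all packets are served within capacity. For a coloring, the spare capacity consists of whole slots, and we give one slot to each index.

\emph{Proof of (c).} Take any schedule of the frame, and let $U$ be the number of undelivered packets. Let $J$ be $|\mathcal V|$ times the number of copies. Since $n\ge T/60$,
\begin{equation}\label{eq:J}
J\ge n\theta N\ge\theta NT/60 .
\end{equation}
Call a forward packet \emph{deferred} if it is delivered after position $d_u$ of its segment, and let $F$ be the number of deferred packets. In each copy, the forward packets that are delivered and not deferred define a coloring of their edges. Hence
\begin{equation}\label{eq:defect}
F+U\ge\gamma J .
\end{equation}

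Define the \emph{price} of node $(v,\omega,\xi)$ in slot $s$ by
\[
\lambda_s(v,\omega,\xi)=h_{j(s)}(\omega)+\ind{v\text{ is left and }\tau(s)>d_v}.
\]
A packet delivered from $\alpha$ to $\alpha'$ in slot $s$ has \emph{cost} $\lambda_s(\alpha)-\lambda_s(\alpha')$. Let $\Sigma$ be the total cost of the delivered packets.

In each slot the prices of all inputs and of all outputs have the same sum. So $\Sigma$ equals the total price of the idle output-slot pairs minus that of the idle input-slot pairs. There are exactly $U$ pairs of each kind, because the frame has $NT$ packets. Thus
\begin{equation}\label{eq:upper}
\Sigma\le2(\Lambda+1)U .
\end{equation}

We next bound $\Sigma$ from below. Fillers cost $0$. Consider a packet of edge $uw$ in copy $(m,\omega,\xi)$ that is delivered in slot $s$. Put $j=j(s)$, and let $\Delta$ be as in \eqref{eq:comp}. Call the packet \emph{exceptional} if $\omega\in\mathcal X_j$.
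\begin{itemize}
\item A forward packet has $j\ge m$ and costs $\Delta+\ind{\tau(s)>d_u}$. If $j=m$, this is at least $\ind{\text{deferred}}-\eta$. If $j>m$, it is at least $1-\ind{\text{exceptional}}$.
\item A backward packet has $j\le m$ and costs $-\Delta-\ind{\tau(s)>d_u}$. If $j=m$, then $\tau(s)\le d_u$ and the cost is at least $-\eta$. If $j<m$, it is at least $-\ind{\text{exceptional}}$.
\end{itemize}
Since $|\mathcal E|\le5|\mathcal V|$, there are at most $10J$ forward and backward packets. An exceptional packet in slot $s$ uses a port of a node whose second coordinate lies in $\mathcal X_{j(s)}$. There are at most $\eta\theta N$ such nodes. By \eqref{eq:J}, at most $2\eta\theta NT\le120\eta J$ packets are exceptional. Together with \eqref{eq:defect}, this gives
\[
\Sigma\ge F-130\eta J\ge\gamma J/2-U .
\]
By \eqref{eq:upper} and \eqref{eq:J}, we obtain $(2\Lambda+3)U\ge\gamma\theta NT/120$. Since $\Lambda\ge1$, part (c) follows.
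\end{IEEEproof}

\subsection{The Gap and Its Hardness}
We use the following form of the PCP theorem.

\begin{lemma}[\cite{feige}]\label{lem:pcp}
Consider CNF formulas with three distinct variables in each clause and five occurrences of each variable. For some $\zeta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\zeta$ of the clauses.
\end{lemma}

\begin{theorem}\label{thm:converse}
There is an absolute constant $c>0$ such that the following hold.

(i) For every $D\ge10$ there is a fluid-lossless $D$-framed instance with $N\le2^{O(\log^6D)}$ and loss at least $c/\ln D$.

(ii) For every fixed $D\ge10$, it is NP-hard to distinguish fluid-lossless $D$-framed instances with loss $0$ from those with loss at least $c/\ln D$.

(iii) For every $\delta>0$ there is a constant $C$ such that, for all sufficiently large $D$, some fluid-lossless $D$-framed instance has $N\le D^C$ and loss at least $D^{-\delta}$.
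\end{theorem}
\begin{IEEEproof}
We may assume $\zeta\le1/4$ in Lemma~\ref{lem:pcp}. Put $\gamma=\zeta/1500$, $\eta=\gamma/260$ and $n=\lfloor D/10\rfloor$. The comparator of Lemma~\ref{lem:comp}(i) has $\theta=1/8$ and $\Lambda=O(\log D)$. So the bound in Lemma~\ref{lem:lift}(c) is at least $c/\ln D$ for an absolute constant $c>0$.

(i) Take the formula consisting of all four clauses on two variables. Every assignment violates a quarter of them. Apply Lemma~\ref{lem:seed} and then Lemma~\ref{lem:lift}(a),(c).

(ii) Apply Lemmas~\ref{lem:seed} and \ref{lem:lift} to the formulas of Lemma~\ref{lem:pcp}. For fixed $D$ the comparator has constant size, so the reduction takes polynomial time.

(iii) Use the seed from (i) and the comparator of Lemma~\ref{lem:comp}(ii), with a fixed $q\ge2^{4/\delta}$. Since $n+2\le D$, we have $4^\ell\le4D^{\delta/2}$ and $|\Omega|\le2^qD^{q/\log_2q}$. The loss is at least $\gamma/(2400\,qD^{\delta/2})$, which exceeds $D^{-\delta}$ for large $D$.
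\end{IEEEproof}

\begin{corollary}
Fix $D\ge10$ and suppose that P${}\ne{}$NP. One cannot assign to each $D$-framed instance a region $\mathcal J$ with
\[
\Big(1-\frac{c}{2\ln D}\Big)\mathcal R\subseteq\mathcal J\subseteq\mathcal R
\]
so that membership in $\mathcal J$ is decidable in time polynomial in the size of the instance and the query.
\end{corollary}
\begin{IEEEproof}
The vector $(1-\frac c{2\ln D})\bm1/T$ lies in $\mathcal J$ if the loss is $0$. It lies outside $\mathcal R$ if the loss is at least $c/\ln D$. Apply Theorem~\ref{thm:converse}(ii).
\end{IEEEproof}

\textbf{Remarks.} For $D$-framed instances we may take $H=3DB$, so membership in $\mathcal I$ is decidable in polynomial time. Theorems~\ref{thm:region} and \ref{thm:converse} therefore match, up to a constant factor in the gap, on one and the same class of instances. Part (iii) shows that slow convergence is not confined to quasi-polynomial switches: no single power of $1/D$ bounds the gap for all polynomial switch sizes.

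\section{Conclusion}
For general traffic patterns with independent arrivals, the fluid region describes the capacity region of a delay-constrained input-queued switch up to a relative error $O(1/\log D)$, and a causal policy attains this accuracy. In the worst case over all switch sizes, this order is exact for the fluid region and is optimal among polynomial-time characterizations unless P${}={}$NP. Three questions remain. The first is the leading constant. The second is the exact gap when $N$ is a fixed power of $D$. The third is how to treat correlated arrivals or unknown arrival probabilities.

\appendix[Proof of Lemma~\ref{lem:seed}]
\emph{Construction.} The variable-clause incidence graph has maximum degree at most $5$. By K\H{o}nig's theorem, we can label each occurrence of a variable $x$ in a clause $C$ by some $i(x,C)\in[5]$, with distinct labels at each variable and at each clause.

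There is a left vertex $u_x$ for each variable and a left vertex $u_C$ for each clause, all with interval $[1,10]$. Each right vertex $w$ has a set $\mathcal L(w)$ of \emph{allowed} colors, where colors are read modulo $10$. The right vertices are as follows.
\begin{itemize}
\item For each variable $x$ and each $\tau\in[10]$, a vertex $w_{x,\tau}$ is joined to $u_x$ and allows $\{\tau,\tau+1\}$. If $i=i(x,C)$, then $w_{x,2i-1}$ is also joined to $u_C$ by an \emph{occurrence edge}.
\item For each clause $C$, a vertex $w_C$ is joined to $u_C$. It allows one color for each literal of $C$, called the \emph{false color} of that literal. If the occurrence has label $i$, this color is $2i-1$ for a positive literal and $2i$ for a negative one.
\end{itemize}
Finally, for each right vertex $w$ and each $\tau\notin\mathcal L(w)$, add a new left vertex with interval $[\tau,\tau]$, joined only to $w$. These \emph{blocking} edges have forced colors, and they confine the other edges at $w$ to $\mathcal L(w)$.

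The graph is simple and has maximum degree $10$. It has $91$ vertices per variable and at most $10$ per clause. If there are $n_c$ clauses, there are at most $3n_c$ variables, so $|\mathcal V|\le300n_c$.

\emph{Fractional coloring.} Give each nonblocking edge the uniform distribution on the allowed colors of its right endpoint $w$. There are at most $|\mathcal L(w)|$ such edges at $w$, so the constraints at $w$ hold. At $u_x$ each color has weight $\frac12+\frac12$. At $u_C$ the occurrence edges use disjoint pairs of colors, so each color has weight at most $\frac12+\frac1{|C|}\le1$.

\emph{Satisfiable formulas.} Fix a satisfying assignment. Color $u_xw_{x,\tau}$ with $\tau$ if $x$ is true, and with $\tau+1$ if $x$ is false. Give each occurrence edge the remaining allowed color of its right endpoint. It receives the false color of its literal exactly when that literal is false. Color $u_Cw_C$ with the false color of a true literal of $C$. This is a coloring.

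\emph{Defect.} Delete $t$ edges and take a coloring of the rest. Call $x$ \emph{intact} if no deleted edge meets any $w_{x,\tau}$. For an intact $x$, if $u_xw_{x,\tau}$ has color $\tau+1$, then $u_xw_{x,\tau+1}$ must have color $\tau+2$, and so on around the cycle. So the edges at $u_x$ follow one of the two patterns above, which defines a truth value for $x$. Set the other variables arbitrarily.

Suppose that all variables of $C$ are intact and that no deleted edge meets $w_C$. Then $C$ is satisfied, since otherwise its occurrence edges would use every color allowed for $u_Cw_C$. Each deleted edge has one right endpoint, so it spoils this condition for at most five clauses. Hence $5t\ge\zeta n_c\ge\zeta|\mathcal V|/300$. \hfill$\blacksquare$

\end{document}
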